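\documentclass{article}
\usepackage[round,comma]{natbib}
\usepackage{times}
\usepackage{amsmath,amssymb}

\newenvironment{proof}{\par\noindent{\bf Proof\ }}{\hfill\rule{1.5ex}{1.5ex}\\[2mm]}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\IND}{\mathbf{1}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\oR}{\overline{R}}
\newcommand{\tl}{\tilde{\ell}}
\newcommand{\Conv}{\mathrm{Conv}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Hel}{\mathrm{Hel}^2}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\step}[1]{\par\medskip\noindent{\em #1}\ }
\allowdisplaybreaks

\begin{document}

\title{Between Bandit and Semi-Bandit:\\ Minimax Regret with a Few Weighted Sums}
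\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a combinatorial prediction game the forecaster plays a binary vector of length $d$ and pays the sum of the losses of the selected coordinates. Bandit feedback reveals this sum, and semi-bandit feedback reveals all of its terms. We ask what lies in between: besides its own loss, the forecaster sees $r$ weighted sums of the terms, with weights of its choice.

We find the minimax regret over $n$ rounds for the hardest action set, up to universal constants, for all $n$, $d\ge3$ and $1\le r\le d$. When every action has loss at most one (the $L_2$ assumption), it is $d\sqrt{n/\log d}$ for $r=1$ and $\sqrt{d^{1+1/r}n}$ for $r\ge2$, capped at $n$. Thus about $\log d$ sums are necessary and sufficient to do as well as with full information. When every coordinate has loss at most one (the $L_\infty$ assumption), it is $d^{3/2}\sqrt{n/r}$, capped at $nd$. The $L_2$ upper bound uses an exactly unbiased estimate built from the jumps of a Cauchy process. The $L_2$ lower bound uses a random loss vector that contains small copies of itself.
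\end{abstract}

\section{Introduction}

We work in the framework of \citet{ABL11}. A set $\cS\subset\{0,1\}^d$ of actions is given. In round $t=1,\dots,n$ the forecaster picks $V_t\in\cS$, an adversary picks $\ell_t\in[0,+\infty)^d$, and the forecaster pays $\ell_t^TV_t$. This is the sum of the entries of the vector
$$x_t=(\ell_{1,t}V_{1,t},\dots,\ell_{d,t}V_{d,t}).$$
In the {\em bandit game} the forecaster is told only the sum. In the {\em semi-bandit game} it is told $x_t$, and in the {\em full information game} it is told $\ell_t$. \citet{ABL11} found that, on the hardest action sets, the last two games have nearly the same regret, while the first is worse by a power of $d$. Almost the whole price of partial information is therefore paid when $x_t$ is compressed to one number. This suggests a question: {\em how many numbers does the forecaster need, and what is each of them worth?}

We study it through the game of Figure~\ref{fig:game}, where the forecaster also receives $r$ linear measurements of $x_t$. The case $r=0$ is the bandit game, and $r=d$ is the semi-bandit game.

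\begin{figure}[t]
\noindent\fbox{\begin{minipage}{0.96\columnwidth}\small
Parameters: action set $\cS\subset\{0,1\}^d$; horizon $n$; number of weighted sums $r$.

\medskip
In round $t=1,\dots,n$:
\begin{itemize}
\item[(1)] the forecaster draws an action $V_t\in\cS$ and a matrix $A_t\in\R^{r\times d}$;
\item[(2)] without seeing them, the adversary picks $\ell_t\in[0,+\infty)^d$;
\item[(3)] the forecaster pays $\ell_t^TV_t$, and observes $\ell_t^TV_t$ and $A_tx_t\in\R^r$.
\end{itemize}
\end{minipage}}
\caption{The game with $r$ weighted sums.}\label{fig:game}
\end{figure}

As in \citet{ABL11}, the regret is
$$\oR_n=\E\sum_{t=1}^n\ell_t^TV_t-\min_{v\in\cS}\E\sum_{t=1}^n\ell_t^Tv,$$
and the adversary obeys one of two constraints in every round.

\smallskip\noindent{\bf $L_\infty$ assumption:} $\ell_{i,t}\le1$ for every coordinate $i$.

\noindent{\bf $L_2$ assumption:} $\ell_t^Tv\le1$ for every action $v\in\cS$.

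\smallskip\noindent
We write $R_n(r)=\max_{\cS\subset\{0,1\}^d}\inf\sup\oR_n$, with the infimum over forecasters that use $r$ weighted sums and the supremum over admissible adversaries. Running time is not considered.

\begin{example}
A packet is routed along a path in a network with $d$ links. It carries $r$ counters, and each link adds its delay to each counter, multiplied by a weight set by the sender. The sender learns the travel time and the final values of the counters. Delays are real numbers chosen by the adversary, so they cannot be packed into the digits of a single counter.
\end{example}

\begin{theorem}\label{th:main}
Let $d\ge3$, $n\ge1$ and $1\le r\le d$. Put $\kappa=d/\log d$ if $r=1$, and $\kappa=d^{1/r}$ if $r\ge2$. Up to universal constant factors, $R_n(r)$ equals
$$\min\big(n,\sqrt{\kappa dn}\big)\ \text{ under $L_2$},\qquad
\min\big(nd,\,d^{3/2}\sqrt{n/r}\big)\ \text{ under $L_\infty$}.$$
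\end{theorem}

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{c|c|c|c|c}
 & Bandit ($r=0$) & $r=1$ & $2\le r\le d$ & Full Info\\ \hline
$L_2$ & $d\sqrt n$ & $\mathbf{d\sqrt{n/\log d}}$ & $\mathbf{\sqrt{d^{1+1/r}\,n}}$ & $\sqrt{dn}$\\ \hline
$L_\infty$ & $d^2\sqrt n$ & $\mathbf{d^{3/2}\sqrt n}$ & $\mathbf{d^{3/2}\sqrt{n/r}}$ & $d\sqrt n$
\end{tabular}
\caption{Order of the minimax regret for large $n$. Bold entries are proved here. The first column is due to \citet{DHK08,BCK12,CHK17} and \citet{Ito19}. For the last one see \citet{DHK08,KWK10} and \citet{ABL11}.}\label{tab}
\end{table}

Table~\ref{tab} places the theorem next to the known rates. Three consequences stand out.
\begin{itemize}
\item Under $L_2$, the dependence on $d$ runs through $d$, $d/\sqrt{\log d}$, $d^{3/4}$, $d^{2/3}$, $d^{5/8},\dots$ as $r=0,1,2,3,4,\dots$. The first weighted sum is worth only a logarithmic factor, and the second is worth a power of $d$.
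\item The full information rate is reached with order $\log d$ sums under $L_2$, and with order $d$ sums under $L_\infty$. Neither number can be reduced.
\item For every $r\ge1$, the right to measure coordinates that were not played does not change the order of $R_n(r)$ (Remark~\ref{rem}).
\end{itemize}

The exponent $1/r$ has a simple heuristic explanation. Keep each coordinate with probability $1/K$, and give the survivors random directions in $\R^r$ as weights. A surviving coordinate that carries a constant share of the loss outweighs the other survivors by a factor $K$. Its direction is then seen with accuracy $1/K$, which separates about $K^{r-1}$ candidates. There are $d/K$ survivors, so we need $K^r\approx d$, and the subsampling multiplies the variance by $K$. Two things make the proof harder than this. The loss estimate must have no bias, since a fixed bias leads to a bound linear in $n$. And the lower bound must handle matrices whose columns have wildly different scales.

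Feedback that lies between the semi-bandit and full information games is studied by \citet{KNVM14} and \citet{Wen25}, and linear feedback in a stochastic model by \citet{Lin14}. Prediction with limited advice \citep{SBCA14} and optimization from several function values \citep{DJWW15} both show a penalty of order $\sqrt{d/r}$ for $r$ observations. Our $L_\infty$ result follows that familiar law and serves as a comparison. We know of no earlier regret bound with a penalty like $d^{1/(2r)}$.

The closest techniques come from sketching. Cauchy measurements were introduced by \citet{Ind06} to estimate $\ell_1$ norms, and \citet{PW25} connect sketches with L\'evy processes. Sampling a coordinate in proportion to its size through heavy-tailed rescaling is the idea behind the $\ell_p$-samplers of \citet{AKO11,JST11} and \citet{JW18}. Those samplers use polylogarithmically many measurements and allow a small error in the sampling probabilities. Ours works with any number of measurements and is exactly unbiased. Locating a dominant coordinate from a ratio of measurements appears in \citet{IPW11}. \citet{DIPW10} superpose signals at geometric scales to prove that sparse recovery with constant success probability needs $\Omega(\log d)$ measurements. Theorem~\ref{th:guess} below bounds the polynomially small success probability that remains under that threshold.

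\paragraph{Notation.} We write $|\cdot|$ for the Euclidean norm, $\vol$ for Lebesgue measure, $e_c$ for the $c$th basis vector, and $\ii=\sqrt{-1}$. The letter $C$ denotes universal positive constants.

\section{From samplers to forecasters}

We first isolate what the forecaster needs from its measurements. Under the $L_2$ assumption, $\|x_t\|_1=\ell_t^TV_t$ is observed and is at most one.

\begin{definition}
An $M$-sampler with $r$ rows consists of a random seed, a matrix $A\in\R^{r\times d}$ determined by the seed, and a rule that computes $\hat x\in\R^d$ from the seed, $\|x\|_1$ and $Ax$. It must satisfy, for all $x\in[0,+\infty)^d$ with $\|x\|_1\le1$ and all $i$,
$$\E\hat x_i=x_i,\qquad \hat x_i\ge-M,\qquad \E\hat x_i^2\le M\big(x_i+1/d\big).$$
\end{definition}

We feed a sampler to the {\sc cleb} forecaster of \citet{ABL11}. Given a Legendre function $F$, a starting point $w_1$ and estimates $\tl_t$, {\sc cleb} solves $\nabla F(w'_{t+1})=\nabla F(w_t)-\tl_t$ and lets $w_{t+1}$ be the Bregman projection of $w'_{t+1}$ on $\Conv(\cS)$. Their Theorem~2 states that, for $u\in\Conv(\cS)$ in the domain of $F$,
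\begin{equation}\label{eq:cleb}
\sum_{t=1}^n\tl_t^T(w_t-u)\le D_F(u,w_1)+\sum_{t=1}^nD_{F^*}\big(\nabla F(w_t)-\tl_t,\nabla F(w_t)\big),
\end{equation}
where $D_F$ is the Bregman divergence and $F^*$ the conjugate of $F$. Their polynomial potential costs a factor $\sqrt{\log d}$ under $L_2$. To avoid it, we use a potential that behaves like the entropy below a reference point and like the logarithmic barrier above it. A different hybrid of these two was used by \citet{BCL18}.

\begin{theorem}\label{th:reduction}
If an $M$-sampler with $r$ rows exists, then for every $\cS$ there is a forecaster using $r$ weighted sums with $\oR_n\le13\sqrt{Mdn}$ under the $L_2$ assumption.
\end{theorem}

\begin{proof}
We ignore coordinates that belong to no action. Let $z$ maximize $\sum_i\log z_i$ over $\Conv(\cS)$. All $z_i$ are positive, and first-order optimality gives $\sum_iu_i/z_i\le d$ for all $u\in\Conv(\cS)$. Set $\eta=\sqrt{d/(10Mn)}$ and $\gamma=4\eta M$. If $\gamma>1/2$ then $n<7Md$, and the trivial bound $\oR_n\le n$ suffices. So assume $\gamma\le1/2$.

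Run {\sc cleb} from $w_1=z$ with $F(w)=\eta^{-1}\sum_iF_i(w_i)$ on the nonnegative orthant, where
$$F_i(s)=\frac{s\log s-(s+z_i)\log(s+z_i)}{z_i},\qquad F_i''(s)=\frac1{s(s+z_i)}.$$
This function is Legendre, since $F_i'(s)\to-\infty$ as $s\to0$. In round $t$, draw $V_t$ with mean $\bar w_t=(1-\gamma)w_t+\gamma z$, apply the sampler to $x_t$ with a fresh seed, and set $\tl_{i,t}=\hat x_{i,t}V_{i,t}/\bar w_{i,t}$. Note that $\bar w_{i,t}\ge w_{i,t}/2$ and $\bar w_{i,t}\ge\gamma(w_{i,t}+z_i)$. Conditionally on the past and on $\ell_t$, we thus have
\begin{equation}\label{eq:est}
\E\tl_{i,t}=\ell_{i,t},\qquad
\E\tl_{i,t}^2\le\frac{2M(\ell_{i,t}+1/d)}{w_{i,t}},\qquad
-\eta\tl_{i,t}\le\frac1{4(w_{i,t}+z_i)}.
\end{equation}

Since $F_i'(2s)-F_i'(s)\ge sF_i''(2s)\ge1/(4(s+z_i))$, the last inequality shows that $w'_{t+1}$ exists and that $w'_{i,t+1}\le2w_{i,t}$. Hence $1/F_i''\le4w_{i,t}(w_{i,t}+z_i)$ between $w_{i,t}$ and $w'_{i,t+1}$. By Taylor's formula, the $t$th term of the last sum in \eqref{eq:cleb} is at most $2\eta\sum_iw_{i,t}(w_{i,t}+z_i)\tl_{i,t}^2$. By \eqref{eq:est} and the $L_2$ assumption, its conditional expectation is at most
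$$4\eta M\sum_i(w_{i,t}+z_i)(\ell_{i,t}+1/d)\le16\eta M.$$

Next, $\eta D_F(u,z)=\sum_i\int_{z_i}^{u_i}\frac{u_i-s}{s(s+z_i)}\,ds$. The $i$th integral is at most $\log2$ if $u_i\le z_i$, and at most $u_i/z_i$ otherwise. So $D_F(u,z)\le2d/\eta$. Finally $\ell_t^T\bar w_t\le\ell_t^Tw_t+\gamma$. Altogether $\oR_n\le2d/\eta+20\eta Mn=2\sqrt{40Mdn}$.
\end{proof}

\section{Cauchy samplers}

It is enough to construct a sampler for vectors with $\|x\|_1=1$. For other $x\ne0$, apply the rule to $x/\|x\|_1$ and multiply the output by $\|x\|_1$. For $x=0$, output $0$.

The columns of $A$ will be independent Cauchy vectors. In both constructions we first find a statistic whose mean is a multiple of $x_i$ plus a small power series in $x_i$. We then cancel the series term by term, using the following identity, proved in Appendix~\ref{app:tech}.

\begin{lemma}\label{lem:cos}
Let $a,a'$ be independent standard Cauchy variables, $\lambda\in[0,1]$, $y=\lambda a+(1-\lambda)a'$ and $\Theta=2\arctan y-2\arctan a$. Then $\E\cos(k\Theta)=\lambda^k$ for all integers $k\ge0$, with $0^0=1$.
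\end{lemma}

\subsection{Two or more rows}

Let $r\ge2$ and let $\omega$ be the area of the unit sphere of $\R^r$. Consider the Cauchy density
$$f(y)=\omega^{-1}\big(\tau^2+|y|^2\big)^{-(r+1)/2},$$
where $\tau>0$ makes the integral equal to one. We use the following standard facts \citep[see][]{Sat99}. Its characteristic function is $\xi\mapsto e^{-\tau|\xi|}$. Hence a convex combination of independent vectors with density $f$ again has density $f$, and each coordinate divided by $\tau$ is standard Cauchy. Its L\'evy measure is $\nu(db)=\omega^{-1}|b|^{-r-1}db$, under which the direction of $b$ is uniform and $\rho=|b|$ has measure $\rho^{-2}d\rho$. For any $B>0$, a vector with density $f$ can thus be generated as $a^0+\sum_{b\in\Pi}b$, where $\Pi$ is a Poisson process with intensity $\nu$ restricted to $\{|b|\ge B\}$, and $a^0$ is independent of $\Pi$.

We need two elementary bounds. For $y$ with density $f$, and for the angle $\psi$ between a uniform direction and a fixed line,
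\begin{equation}\label{eq:tails}
\P(|y|\ge\rho)\le1/\rho,\qquad\P(\sin\psi\le s)\le s^{r-1}.
\end{equation}
The first holds because $f$ is below the density of $\nu$. The second holds because $\sin^2\psi$ has the law $\mathrm{Beta}(\frac{r-1}2,\frac12)$, which has an increasing density with respect to $\mathrm{Beta}(\frac{r-1}2,1)$.

\begin{theorem}\label{th:sampler}
For $r\ge2$ there is an $M$-sampler with $r$ rows and $M=240\,d^{1/r}$.
\end{theorem}

\begin{proof}
Put $L=40\,d^{1/r}$, $B=L/4$ and $\eps=(4/L)^r/L$, so that $\eps\le1/(100\,dL)$. Generate independent columns $a_i=a_i^0+\sum_{b\in\Pi_i}b$ as above. The sets $\Pi_i$ are part of the seed. Let $\|x\|_1=1$. Then $y=Ax$ has density $f$, whatever $x$ is. Fix $i$ and write $\lambda=x_i$. For $b\ne0$ define the truncated double cone
$$T_b=\big\{u\in\R^r:\ |u|\ge L,\ \mathrm{dist}(u,\R b)\le2|u|/L\big\},$$
and count the jumps of column $i$ that are aligned with the observation:
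$$N=\#\{b\in\Pi_i:\ y\in T_b\}.$$

\step{First step: the mean of $N$.}
For a unit vector $\theta$ let $H(\rho)=\int_{T_\theta}f(u-\rho\theta)\,du$. This function is even and does not depend on $\theta$. Mecke's formula \citep[Theorem 4.1]{LP17} states that $\E\sum_{b\in\Pi}g(b,\Pi)=\int\E g(b,\Pi\cup\{b\})\,\mu(db)$ for a Poisson process $\Pi$ with intensity $\mu$ and any measurable $g\ge0$. Adding a point $b$ to $\Pi_i$ adds $\lambda b$ to $y$, so
\begin{equation}\label{eq:mecke}
\E N=\int_B^\infty H(\lambda\rho)\,\rho^{-2}d\rho.
\end{equation}

\step{Second step: $H$ is small and analytic near zero.}
By \eqref{eq:tails}, $H(0)\le L^{-1}(2/L)^{r-1}$. For $u\in T_\theta$ put $R=(\tau^2+|u|^2)^{1/2}\ge L$ and $\cos\varphi=u^T\theta/R$. Then
$$f(u-\rho\theta)=f(u)\,\big(1-\rho e^{\ii\varphi}/R\big)^{-(r+1)/2}\big(1-\rho e^{-\ii\varphi}/R\big)^{-(r+1)/2}.$$
So $H$ extends analytically to the complex disc $|\rho|<L$, and $|H(\rho)|\le2^{r+1}H(0)\le L\eps$ for $|\rho|\le L/2$. Therefore $H(\rho)=\sum_kH_k\rho^k$ on that disc, with $|H_k|\le L\eps(2/L)^k$. In this proof $k$ ranges over $0,2,4,\dots$. Setting $c_k=H_kB^{k-1}/(k-1)$, we get
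$$\sum_k|c_k|\le4\eps\sum_k2^{-k}\le6\eps.$$

\step{Third step: removing the bias.}
For $\lambda>0$ the right-hand side of \eqref{eq:mecke} equals $\lambda\int_{\lambda B}^\infty H(\rho)\rho^{-2}d\rho$. Integrating the series over $[\lambda B,B]$ gives
\begin{equation}\label{eq:meanN}
\E N=\beta\lambda-\sum_kc_k\lambda^k,\qquad\text{where}\quad\beta=\int_B^\infty H(\rho)\rho^{-2}d\rho+\sum_kc_k.
\end{equation}
This also holds for $\lambda=0$, when both sides equal $H(0)/B$. If $|y|\le2$ and $\rho\ge L+2$, then $y+\rho\theta\in T_\theta$. Thus $H(\rho)\ge1/2$ for $\rho\ge L+2$ by \eqref{eq:tails}, and
$$\beta\ge\frac1{2(L+2)}-6\eps\ge\frac1{3L}.$$
Let $\Theta$ be the angle of Lemma~\ref{lem:cos} formed from the first coordinates of $y/\tau$ and $a_i/\tau$. We define
$$\hat x_i=\frac1\beta\Big(N+\sum_kc_k\cos(k\Theta)\Big).$$
The numbers $\beta$ and $c_k$ depend only on $r$ and $d$. By \eqref{eq:meanN} and Lemma~\ref{lem:cos}, $\E\hat x_i=\lambda$. Also $\hat x_i\ge-18L\eps\ge-1/d$.

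\step{Fourth step: the second moment.}
Two points of $\Pi_i$ can both be counted in $N$ only if the sine of the angle between their lines is at most $4/L$. The expected number of ordered pairs of distinct points is $B^{-2}$, and their directions are independent and uniform. By \eqref{eq:tails}, $\E N(N-1)\le B^{-2}(4/L)^{r-1}=4\eps$. With \eqref{eq:meanN} this gives $\E N^2\le\beta\lambda+10\eps$, and
$$\E\hat x_i^2\le\frac2{\beta^2}\big(\beta\lambda+10\eps+36\eps^2\big)\le6L\lambda+198L^2\eps\le6L\big(\lambda+1/d\big).$$
So $M=6L$ works.
\end{proof}

\subsection{One row}

With one row there are no directions to tell apart. One can still tell apart about $\log d$ orders of magnitude, and this gives the following result, proved in Appendix~\ref{app:one}.

\begin{theorem}\label{th:one}
For $d\ge3$ there is an $M$-sampler with one row and $M=Cd/\log d$.
\end{theorem}

\section{Upper Bounds}

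Together with the trivial bounds $n$ and $nd$, the next two statements give the upper bounds of Theorem~\ref{th:main}. The first follows at once from Theorems~\ref{th:reduction}, \ref{th:sampler} and~\ref{th:one}.

\begin{theorem}[{\sc cleb}, $L_2$]
Under the $L_2$ assumption, for every $\cS$ and $r\ge1$, the forecaster of Theorem~\ref{th:reduction} with a Cauchy sampler satisfies $\oR_n\le C\sqrt{\kappa dn}$.
\end{theorem}

\begin{theorem}[{\sc linexp}, $L_\infty$]
Under the $L_\infty$ assumption, for every $\cS$ and $1\le r\le d$, there is a forecaster with $\oR_n\le d^{3/2}\sqrt{2n/r}$.
\end{theorem}

\begin{proof}
For nonnegative estimates, the {\sc linexp} forecaster of \citet[Theorem 5 and the proof of Theorem 6]{ABL11} satisfies
$\sum_t\tl_t^T(w_t-u)\le d/\eta+\frac\eta2\sum_{t,i}w_{i,t}\tl_{i,t}^2$ for all $u\in\Conv(\cS)$. Draw $V_t$ with mean $w_t$, and let $A_t$ read an independent uniform set $P_t$ of $r$ coordinates. The estimate $\tl_{i,t}=(d/r)\IND_{i\in P_t}\,x_{i,t}/w_{i,t}$ is unbiased, and $\E w_{i,t}\tl_{i,t}^2\le d/r$. Hence $\oR_n\le d/\eta+\eta nd^2/(2r)$. Take $\eta=\sqrt{2r/(nd)}$.
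\end{proof}

\section{Lower Bounds}

Let $h=\lfloor(d-1)/2\rfloor\ge d/4$ and $D=2h<d$. As in \citet{ABL11} we play $h$ two-action games in parallel, and we add coordinates that are always selected:
$$\cS=\big\{v\in\{0,1\}^d:\ v_{2i-1}+v_{2i}=1\text{ for }i\le h,\quad v_c=1\text{ for }c>D\big\}.$$
For $\alpha\in\{-1,1\}^h$ put $\sigma_{2i-1}=\alpha_i$ and $\sigma_{2i}=-\alpha_i$, and let $\alpha^i$ be $\alpha$ with its $i$th sign flipped. The $\alpha$-adversary will draw independent, identically distributed loss vectors. Let $P_\alpha^{v,A}$ be the law of the feedback in a round where $(v,A)$ is played, and let $\Hel(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. The following form of Assouad's lemma is proved in Appendix~\ref{app:tech}.

\begin{lemma}\label{lem:assouad}
Suppose that, for each $\alpha$-adversary and in each pair, the mean loss of the coordinate with $\sigma_c=1$ exceeds that of the other by at least $\delta>0$. Suppose also that
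$$\sum_{i=1}^h\Hel\big(P_\alpha^{v,A},P_{\alpha^i}^{v,A}\big)\le\frac h{8n}\qquad\text{for all }\alpha,v,A.$$
Then every forecaster has $\oR_n\ge nh\delta/4$ against some $\alpha$-adversary.
\end{lemma}

\subsection{Hiding a large coordinate}

Under $L_2$, the information about $\alpha$ will be carried by the position $I$ of one large loss. We need noise that hides $I$ from every matrix at once. We build it from small copies of the loss vector itself, so that the image of the noise is spread out whenever the image of the signal is.

Fix an integer $K\ge1$. Let $X\in[0,+\infty)^D$ be a random vector of the form
\begin{equation}\label{eq:X}
X=U\Big(e_I+\xi+\frac1{4K}\sum_{k=1}^NU_kX_k\Big).
\end{equation}
All variables on the right are independent. The index $I$ is uniform on $\{1,\dots,D\}$, $\xi$ is uniform on $[0,1/D]^D$, $N$ is Poisson with mean $2K$, $\log_2U$ is uniform on $[-1,0]$, each $\log_2U_k$ is uniform on $[-2,0]$, and each $X_k$ has the law of $X$. We call the pairs $(U_k,X_k)$ the children.

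To construct $X$, attach independent copies of $(U,I,\xi,N,U_1,U_2,\dots)$ to the nodes of an infinite tree, expand \eqref{eq:X} to a finite depth with zero at the leaves, and take the increasing limit. Since $\E U\le3/4$, the mean $\ell_1$ norms at successive depths satisfy $\mu_{j+1}\le\frac34(\frac32+\frac12\mu_j)$. Hence the limit is finite and $\E\|X\|_1\le2$.

\begin{theorem}\label{th:guess}
Assume $(32K)^r\le D$. For every $A\in\R^{r\times D}$ and every measurable $g:\R^r\to\{1,\dots,D\}$,
$$\P\big(g(AX)=I\big)\le\frac1K\Big(44+\int_1^Kt^{-r}dt\Big).$$
\end{theorem}

\begin{proof}
Enlarging the row space of $A$ only adds information, so we may assume that $A$ has rank $r$. Because of $\xi$, the vector $Y=AX$ then has a density $Q$. For a density $p$ on $\R^r$ and $s\ge0$, we measure how spread out $p$ is by
$$m_p(s)=\int\min(p(y),s)\,dy.$$
We use two properties.
\begin{itemize}
\item[(a)] If $p\ge\lambda p'$ with $0\le\lambda\le1$, then $m_p\ge\lambda m_{p'}$.
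\item[(b)] Convolving $p$ with a probability measure does not decrease $m_p$, by Jensen's inequality.
\end{itemize}

\step{First step: sorting the children.}
The function $m_Q$ is continuous and increases from $0$ to $1$. Choose $0=s_0<s_1<\dots<s_{K-1}$ with $m_Q(s_j)=j/K$, and let $s_K=+\infty$. The functions
$$f_j=K\big(\min(Q,s_j)-\min(Q,s_{j-1})\big),\qquad j=1,\dots,K,$$
are densities with average $Q$, and $f_j\le Ks_j$. By Poisson splitting, the pair $(I,Y)$ can be generated through
$$Y=U\Big(Ae_I+A\xi+\frac1{4K}\sum_kU_kY_k\Big),$$
where the children now form $2K$ independent groups $(\iota,j)\in\{1,2\}\times\{1,\dots,K\}$. Each group has a Poisson number of members, with mean one. A member of group $(\iota,j)$ has $Y_k$ with density $f_j$, independent of $U_k$.

For $1\le j_1,j_2\le K-1$, let $E=E_{j_1,j_2}$ be the event that, for $\iota=1,2$, the first nonempty group among $(\iota,1),(\iota,2),\dots$ is $(\iota,j_\iota)$. These events are disjoint and independent of $I$. The probability that none occurs is at most $2e^{-(K-1)}\le2/K$.

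Fix one such $E$. Put $j=\max(j_1,j_2)$ and $l=j_1+j_2-2$, and call {\em early} the $l$ groups that $E$ requires to be empty. Then $\P(E)=(1-e^{-1})^2e^{-l}$. Let $p_c$ be the density of $Y$ given $E$ and $I=c$, and let $Q_E=D^{-1}\sum_cp_c$.

\step{Second step: the observation is not too spread out.}
We claim that
\begin{equation}\label{eq:spread}
\P(E)\,m_{Q_E}(s_j)\le e^{-l/2}\,j/K.
\end{equation}
Call a child {\em central} if $UU_k\in[1/4,1/2]$. Given $U$, the variable $\log_2(UU_k)$ is uniform on an interval of length two that contains $[-2,-1]$. So, given $U$, the pairs $(UU_k,Y_k)$ of the central members of early groups form a Poisson process whose intensity does not depend on $U$. The number of other members of early groups is an independent Poisson variable with mean $l/2$.

Let $E'$ be the event that the groups $(1,j_1)$ and $(2,j_2)$ are nonempty and all members of early groups are central. It is independent of $U$, and $\P(E')=(1-e^{-1})^2e^{-l/2}$. Given $E'$, the contribution of the early groups to $Y$ is independent of the rest of $Y$, and the rest has density $Q_E$. By (a) and (b),
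$$j/K=m_Q(s_j)\ge\P(E')\,m_{Q_E}(s_j),$$
which gives \eqref{eq:spread}.

\step{Third step: the noise is spread out.}
Condition on $E$ and $I=c$. Single out the first member of each of the groups $(1,j_1)$ and $(2,j_2)$, and denote their vectors by $Y_1$ and $Y_2$. Condition further on everything except $U$, $Y_1$ and $Y_2$. Then
$$Y=U(v+u_1Y_1+u_2Y_2),$$
with fixed $v\in\R^r$ and $u_1,u_2\ge1/(16K)$. The three random variables are independent, and the densities of $Y_1$ and $Y_2$ are at most $b=Ks_j$. If $\phi$ is the density of $u_1Y_1+u_2Y_2$, the conditional density of $Y$ at $y$ is
$$\frac1{\log2}\int_1^2\phi(ty-v)\,t^{r-1}dt\le2^r\int_1^2\phi(ty-v)\,dt.$$
The last integral is at most $\sup\phi\le(16K)^rb$. By Lemma~\ref{lem:line} in Appendix~\ref{app:tech}, it is also at most $(16K)^{r-1}\Lambda(y)$. Here $\Lambda$ depends only on $f_{j_1}$ and $f_{j_2}$, and $\vol\{\Lambda>16bt\}\le t^{-r}/b$ for all $t>0$. Averaging over the further conditioning and using $(32K)^r\le D$, we obtain
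$$\frac{p_c(y)}D\le G(y):=\min\Big(Ks_j,\frac{\Lambda(y)}{16K}\Big)\qquad\text{for every }c.$$

\step{Fourth step: conclusion.}
We also have $p_c/D\le Q_E$. Therefore
$$\P\big(g(Y)=I\mid E\big)\le\int\max_c\frac{p_c}D\le\int\min(Q_E,G)\le m_{Q_E}(s_j)+\int(G-s_j)_+,$$
and
$$\int(G-s_j)_+=s_j\int_1^K\vol\{\Lambda>16bt\}\,dt\le\frac1K\int_1^Kt^{-r}dt.$$
Multiply by $\P(E)$ and sum over $j_1,j_2$. By \eqref{eq:spread} and $j\le j_1j_2$, the terms $m_{Q_E}(s_j)$ contribute at most
$$\frac1K\Big(\sum_{i\ge1}ie^{-(i-1)/2}\Big)^2=\frac{(1-e^{-1/2})^{-4}}K\le\frac{42}K.$$
Adding the $2/K$ from the first step completes the proof.
\end{proof}

\subsection{Regret lower bounds}

\begin{theorem}[$L_2$]\label{th:lb2}
Under the $L_2$ assumption, $R_n(r)\ge C^{-1}\min\big(n,\sqrt{\kappa dn}\big)$.
\end{theorem}

\begin{proof}
\step{First step: the adversaries.}
Let $K=\max(1,\lfloor D^{1/r}/32\rfloor)$ and $\eps\in(0,1/2]$. The $\alpha$-adversary generates $X$ by \eqref{eq:X}, except that the top-level index has law $\P(I=c)=(1+\eps\sigma_c)/D$. The law of the children is unchanged. It sets
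$$(\ell_1,\dots,\ell_D)=X':=\tfrac18X\,\IND_{\|X\|_1\le4},$$
draws $\ell_d$ independently and uniformly from $[0,1/2]$, and gives loss zero to any remaining coordinate. Then $\|\ell\|_1\le1$, so the $L_2$ assumption holds.

The pair $(U,\|X\|_1)$ is independent of $I$, and $\E[U\IND_{\|X\|_1\le4}]\ge1/4$ by Markov's inequality. By symmetry, the terms of \eqref{eq:X} other than $e_I$ contribute the same mean loss to all coordinates $c\le D$. So we may take $\delta=\frac18\cdot\frac14\cdot\frac{2\eps}D=\eps/(32h)$ in Lemma~\ref{lem:assouad}.

\step{Second step: the feedback hides $I$.}
Let $\Gamma$ be the supremum, over $(v,A)$ and over guessing rules, of the probability of guessing $I$ from the feedback when $I$ is uniform. We claim that $\Gamma\le C/\kappa$. If $D^{1/r}<32$, then $\kappa\le64$ and there is nothing to prove.

Otherwise, subtract from the $r$ weighted sums the last column of $A$ times $\ell^Tv$. This shows that the feedback is equivalent to $(\ell^Tv,A'X')$ for some $A'\in\R^{r\times D}$. Because of $\ell_d$, the conditional density of $\ell^Tv$ given $(I,X)$ is at most $2\cdot\IND_{[0,1]}$. So any rule $g$ succeeds with probability at most
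$$2\int_0^1\P\big(g(s,A'X')=I\big)\,ds\le2\sup_s\P\big(g(s,A'X/8)=I\big)+\frac2D.$$
The term $2/D$ accounts for the event $\|X\|_1>4$, which is independent of $I$. Since $K\ge D^{1/r}/64$, Theorem~\ref{th:guess} proves the claim: its integral is at most $1$ if $r\ge2$, and at most $\log d$ if $r=1$.

\step{Third step: information.}
Fix $(v,A)$. Let $P_0$ be the law of the feedback when $I$ is uniform, and let $\pi_c$ be the corresponding posterior probability of $I=c$. The density of $P_\alpha^{v,A}$ with respect to $P_0$ is $1+\eps\sum_c\sigma_c\pi_c\ge1/2$. Hence
$$\sum_{i=1}^h\Hel\big(P_\alpha^{v,A},P_{\alpha^i}^{v,A}\big)\le2\eps^2\,\E_0\sum_{i=1}^h(\pi_{2i-1}-\pi_{2i})^2\le2\eps^2\,\E_0\max_c\pi_c\le2\eps^2\Gamma.$$
With $\eps=\min\big(1/2,\sqrt{h/(16n\Gamma)}\big)$, Lemma~\ref{lem:assouad} gives $\oR_n\ge n\eps/128$.
\end{proof}

\begin{theorem}[$L_\infty$]\label{th:lbinf}
Under the $L_\infty$ assumption, $R_n(r)\ge C^{-1}\min\big(nd,d^{3/2}\sqrt{n/r}\big)$.
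\end{theorem}

\begin{proof}
Let $Z\in\R^D$ have independent coordinates with density $q(u)=4\cos^2(2\pi u)$ on $[-1/4,1/4]$. We have $\int((\sqrt q)')^2=4\pi^2$, and $\Hel$ is subadditive over products. So $\Hel$ between the laws of $Z$ and $Z+s$ is at most $4\pi^2|s|^2$. For $\eps\le1/4$, the $\alpha$-adversary sets $\ell_c=1/2+Z_c+\eps\sigma_c$ for $c\le D$, and $\ell_c=0$ otherwise.

Given $(v,A)$, the feedback is a linear map of $(\ell_1,\dots,\ell_D)$ of rank at most $r+1$. Let $P$ be the orthogonal projection on its row space. Flipping $\alpha_i$ shifts the losses by $s_i=\pm2\eps(e_{2i-1}-e_{2i})$, which has the same effect on the feedback as a shift by $Ps_i$. The $s_i$ are orthogonal, with $|s_i|^2=8\eps^2$. By data processing,
$$\sum_{i=1}^h\Hel\big(P_\alpha^{v,A},P_{\alpha^i}^{v,A}\big)\le4\pi^2\sum_{i=1}^h|Ps_i|^2\le32\pi^2\eps^2(r+1).$$
Apply Lemma~\ref{lem:assouad} with $\eps=\min\big(\frac14,\frac1{16\pi}\sqrt{h/(n(r+1))}\big)$ and $\delta=2\eps$.
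\end{proof}

This completes the proof of Theorem~\ref{th:main}.

\begin{remark}\label{rem}
Both proofs treat the weighted sums as an arbitrary linear map of $\ell_t$ into $\R^r$. The lower bounds therefore remain valid if the forecaster observes $A_t\ell_t$ in place of $A_tx_t$.

On the other hand, the freedom to choose the weights matters. Suppose that each $A_t$ has at most $q$ distinct columns, as happens with $q=2^r$ for weights in $\{0,1\}$. Against $\ell=e_I$ the feedback takes at most $q+1$ values, so $\Gamma\le(q+1)/D$. The proof of Theorem~\ref{th:lb2} then gives a lower bound of order $\min(n,d\sqrt{n/q})$ under $L_2$. A bounded number of unweighted subtotals thus leaves the bandit rate unchanged.
\end{remark}

\appendix

\section{Proof of Theorem \ref{th:one}}\label{app:one}

Let the entries $a_1,\dots,a_d$ of $A$ be independent standard Cauchy variables. Let $\|x\|_1=1$ and $y=Ax$. Fix $i$ and write $a=a_i$ and $\lambda=x_i$, so that $y=\lambda a+(1-\lambda)a'$ with $a'$ standard Cauchy and independent of $a$. Put
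$$R=4|a|+6,\qquad G=\mathrm{sign}(a)\,y\,\IND_{|a|\le d}\,\IND_{|y|\le R},\qquad\beta=\E\big[|a|\IND_{|a|\le d}\big]=\frac{\log(1+d^2)}\pi.$$

Let $\zeta_\pm=\lambda a\pm\ii(1-\lambda)$ and $\Psi(\zeta)=\zeta\,\mathrm{artanh}(\zeta/R)$. For $\lambda<1$, the density of $y$ given $a$ is $u\mapsto\pi^{-1}\mathrm{Im}\,(u-\zeta_+)^{-1}$, and
$$\int_{-R}^R\frac u{u-\zeta_+}\,du=2R+\ii\pi\zeta_+-2\Psi(\zeta_+).$$
Taking imaginary parts gives
$$\E\big[y\IND_{|y|\le R}\mid a\big]=\lambda a-\psi_a(\lambda),\qquad\psi_a(\lambda)=\frac{\Psi(\zeta_+)-\Psi(\zeta_-)}{\ii\pi}.$$
This is also true for $\lambda=1$.

For complex $\lambda$ with $|\lambda|\le2$ we have $|\zeta_\pm|\le R/2$ and $|\zeta_+-\zeta_-|\le6$. On the disc $|\zeta|\le R/2$ we have $|\Psi'|\le\mathrm{artanh}(1/2)+2/3<\pi/2$. So $\psi_a$ is analytic and bounded by $3$ on $|\lambda|\le2$, and it is real on the real axis. Averaging over $a$ and using Cauchy's estimates,
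$$\E G=\beta\lambda-\sum_{k\ge0}c_k\lambda^k,$$
with real coefficients that depend only on $d$ and satisfy $|c_k|\le3\cdot2^{-k}$. By Lemma~\ref{lem:cos},
$$\hat x_i=\frac1\beta\Big(G+\sum_{k\ge0}c_k\cos(k\Theta)\Big)$$
is unbiased. Moreover $|\hat x_i|\le(4d+12)/\beta$.

Finally, $G^2\le2\big(\lambda^2a^2+\min(a'^2,R^2)\big)\IND_{|a|\le d}$. We have $\E[a^2\IND_{|a|\le d}]\le d$ and $\E[\min(a'^2,R^2)\mid a]\le2R$. Thus $\E G^2\le2d\lambda+16\beta+24$, and
$$\E\hat x_i^2\le\frac{4d\lambda+32\beta+120}{\beta^2}.$$
Since $\beta\ge\frac2\pi\log d\ge1/2$, both bounds hold with $M=Cd/\log d$.

\section{Technical lemmas}\label{app:tech}

\subsection*{Proof of Lemma \ref{lem:cos}}

Let $\chi(u)=(u-\ii)/(u+\ii)$. For real $u$ it equals $-e^{2\ii\arctan u}$. So $\zeta=\chi(a)$ is uniform on the unit circle, and $e^{\ii\Theta}=\chi(y)/\zeta$. The cases $\lambda=0$ and $\lambda=1$ follow immediately. Let $0<\lambda<1$. The function $\chi^k$ is bounded and analytic on the upper half-plane, so the Poisson integral formula gives
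$$\E\big[\chi(y)^k\mid a\big]=\chi\big(\lambda a+\ii(1-\lambda)\big)^k=\Big(\frac{\lambda\zeta}{1-(1-\lambda)\zeta}\Big)^k.$$
By the mean value property, $\E e^{\ii k\Theta}=\lambda^k\,\E\big(1-(1-\lambda)\zeta\big)^{-k}=\lambda^k$.

\subsection*{Proof of Lemma \ref{lem:assouad}}

Let $\P_\alpha$ be the law of the forecaster's randomization and of all the feedback against the $\alpha$-adversary. Let $\mathbb M_{\alpha,i}=\mathbb M_{\alpha^i,i}$ be the corresponding law when the feedback of each round is drawn from $\frac12(P_\alpha^{V_t,A_t}+P_{\alpha^i}^{V_t,A_t})$. For any two laws with densities $p$ and $q$, comparison with the $\chi^2$ divergence gives
$$\KL\Big(p,\frac{p+q}2\Big)\le\int\frac{(p-q)^2}{2(p+q)}\le\int(\sqrt p-\sqrt q)^2.$$
By the chain rule and the hypothesis, $\sum_i\KL(\P_\alpha,\mathbb M_{\alpha,i})\le h/8$ for every $\alpha$.

Let $W_{\alpha,i}\in[0,1]$ be the fraction of rounds in which the forecaster selects the coordinate of pair $i$ with $\sigma_c=1$. Pinsker's inequality yields
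$$\int W_{\alpha,i}\,d\P_\alpha\ge\int W_{\alpha,i}\,d\mathbb M_{\alpha,i}-\sqrt{\KL(\P_\alpha,\mathbb M_{\alpha,i})/2}.$$
Average over $\alpha$ and $i$. The first term on the right averages to $1/2$, because $W_{\alpha,i}+W_{\alpha^i,i}=1$. The square root averages to at most $1/4$, by concavity. The regret against the $\alpha$-adversary is at least $n\delta\sum_i\int W_{\alpha,i}\,d\P_\alpha$, so its average over $\alpha$ is at least $nh\delta/4$.

\subsection*{Integrals along lines}

\begin{lemma}\label{lem:line}
Let $Y_1,Y_2$ be independent vectors in $\R^r$ with densities $f_1,f_2\le b$. There is a function $\Lambda:\R^r\setminus\{0\}\to[0,+\infty]$, depending only on $f_1$ and $f_2$, with the following properties.
\begin{itemize}
\item[(i)] $\vol\{\Lambda>2bt\}\le2t^{-r}/b$ for all $t>0$.
\item[(ii)] Let $u_1,u_2\ge u>0$, and let $\phi$ be the density of $u_1Y_1+u_2Y_2$ given by the convolution integral. Then $\int_\R\phi(ty-v)\,dt\le u^{1-r}\Lambda(y)$ for all $v$ and all $y\ne0$.
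\end{itemize}
\end{lemma}

\begin{proof}
For $\iota=1,2$, the function $g_\iota(y)=\int f_\iota(z+y)f_\iota(z)\,dz$ is an even density bounded by $b$. Put $\Lambda_\iota(y)=\int_\R g_\iota(ty)\,dt$ and $\Lambda=\max(\Lambda_1,\Lambda_2)$.

(i) For a unit vector $\theta$ let $\rho(\theta)=b^{-1}\int_0^\infty g_\iota(s\theta)\,ds$. Then $\Lambda_\iota(s\theta)=2b\rho(\theta)/s$ for $s>0$. In polar coordinates,
$$\vol\{\Lambda_\iota>2bt\}=t^{-r}\int\frac{\rho(\theta)^r}r\,d\theta.$$
Among functions on $[0,+\infty)$ with values in $[0,b]$ and integral $b\rho$, the integral against $s^{r-1}$ is smallest for $b\IND_{[0,\rho]}$. Hence
$$1=\int\!\!\int_0^\infty g_\iota(s\theta)s^{r-1}ds\,d\theta\ge b\int\frac{\rho(\theta)^r}r\,d\theta.$$
Summing over $\iota$ gives (i).

(ii) Let a bar denote the marginal of a density on the hyperplane $y^\perp$. When $r=1$ this is the number $1$. By Tonelli's theorem, $\Lambda_\iota(y)=\|\bar f_\iota\|_2^2/|y|$, and $\int_\R\phi(ty-v)\,dt$ is a value of $\bar\phi$ divided by $|y|$. The function $\bar\phi$ is the convolution of the dilates of $\bar f_1$ and $\bar f_2$ by $u_1$ and $u_2$, whose squared $L^2$ norms are $u_\iota^{1-r}\|\bar f_\iota\|_2^2$. The Cauchy--Schwarz inequality gives $\bar\phi\le u^{1-r}|y|\sqrt{\Lambda_1(y)\Lambda_2(y)}$, which proves (ii).
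\end{proof}

\end{document}
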